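# Knot-Free Influence Diagrams: A Complexity Dichotomy for Fixed Skeletons with Small Variables, Large Variables and Menus

Claude

*Autonomous unpublished manuscript*

## Abstract

A stepwise-decomposable influence diagram, and more generally a soluble one, can be evaluated one decision at a time. Many other diagrams are also easy, because their decisions interact only through variables with few values. We mark each node of a skeleton as *small* or *large* and determine which marked skeletons can be evaluated efficiently. The skeleton is fixed, the tables are the input, small nodes have at most $q$ values, and each decision may be confined to a menu of alternatives that depends on its parents.

The answer is a single graphical obstruction, called a *knot*, which can be detected in polynomial time. Without a knot, an optimal policy can be found in polynomial time for every fixed $q$. With a knot, evaluation is NP-hard for every $q\ge 1000$, and so is approximation within some constant factor. The algorithm nests three classical devices: backward induction, conditioning on common information, and threshold rules. Unless P = NP, these devices therefore solve every marked skeleton that is tractable for all $q$ in this model.

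We also show that a classification without menus would have to decide which arcs of an arbitrary skeleton are removable.

## 1 INTRODUCTION

Zhang and Poole (1992) asked when an influence diagram can be evaluated without searching the product of the decision function spaces of its decisions. They proposed a separation condition in the moral graph, stepwise-decomposability. It was later widened to *solubility* (Lauritzen and Nilsson 2001, Koller and Milch 2003). Solubility characterizes the skeletons on which updating one decision at a time always succeeds, and it has an equivalent description by convexity (Parmentier *et al* 2019). General diagrams are NP-hard even at small treewidth (Mauá *et al* 2012).

Solubility is not the boundary of efficient evaluation. Suppose that a few sensors each make a detailed observation and send one bit to a fusion center. This diagram is not soluble. Yet if the observations are independent given a binary hypothesis, likelihood-ratio tests are optimal and only polynomially many policies need be tried (Tenney and Sandell 1981, Tsitsiklis 1993). Without the independence the problem is NP-hard (Tsitsiklis and Athans 1985). Since any dependence can be explained by a hidden variable with enough values, the easy and hard problems can have the same graph. They differ in which variables are small. Chen *et al* (2012) use such hidden variables to extend the threshold results.

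Another source of tractability is information that several decision makers share, since the problem can be solved separately for each of its values (Nayyar *et al* 2013).

These ideas can be combined in many ways. To our knowledge, it was not known which diagrams their combinations solve, or whether further ideas are needed. This paper settles both questions for every fixed skeleton and every division of its nodes into small and large, provided that decisions may have menus. Menus are the state-dependent action sets of Markov decision processes, and are also used for asymmetric decision problems (Qi *et al* 1994). Our algorithm applies with or without menus. The hardness proof uses them, or alternatively a cost node at each decision.

Section 2 defines the computational problem. Section 3 introduces knots and states the main theorem. Section 4 evaluates knot-free diagrams. Section 5 shows that a knot can be reduced to one of two shapes, both of which are hard. Section 6 relates menus to removable arcs, and section 7 concludes. The hardness proof is in the appendix.

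## 2 INFLUENCE DIAGRAMS WITH SMALL AND LARGE NODES

A *skeleton* $K$ is an acyclic directed graph of chance, decision and value nodes, in which the value nodes are leaves. We write $\pi(x)$ for the parents of $x$, $fa(x)=\pi(x)\cup\{x\}$ for its *family*, and $An(x)$ for its ancestors, including $x$. The words "first", "last" and "before" refer to a fixed topological order.

An *influence diagram* on $K$ specifies:

1. a finite frame $\Omega_x$ for each chance or decision node;
2. a rational conditional probability table for each chance node;
3. a rational table $u_v$ on $\pi(v)$ for each value node $v$;
4. a nonempty *menu*, a subset of $\Omega_d$, for each decision $d$ and each configuration of $\pi(d)$.

A *policy* chooses an element of each menu. Its value is the expectation of $\sum_v u_v$. A diagram is *menu-free* if every menu is the whole frame.

A *marked skeleton* $(K,L)$ has a set $L$ of chance and decision nodes, called *large*. The other chance and decision nodes are *small*. The problem $\mathrm{EVAL}(K,L,q)$ takes the explicit tables of a diagram on $K$ whose small nodes have at most $q$ values. It asks for an optimal policy and its value.

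A decision can sometimes reconstruct an earlier decision that it does not observe (compare Ho and Chu 1972, Lee and Bareinboim 2020). For a decision $e$, let $\pi^+(e)$ be the smallest set that contains $\pi(e)$ and, whenever it contains $\pi(g)$ for a decision $g$ that is a proper ancestor of $e$, also contains $g$. The *completion* $K^+$ gives each decision $e$ the parents $\pi^+(e)$. It has the same ancestor relation as $K$, and it satisfies:

**(C)** If a decision $g$ is a proper ancestor of a decision $e$, and all parents of $g$ are parents of $e$, then $g$ is a parent of $e$.

A diagram on $K$ can be read as a diagram on $K^+$. Under any policy, the added parents of $e$ are functions of its original parents, by induction along the topological order. So the optimal values agree, and policies convert by substitution.

*From now on, graphical notions refer to $K^+$ unless $K$ is named.*

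## 3 KNOTS

For a value node $v$, let $G_v$ be the moral graph of $An(v)$. Two nodes are adjacent in $G_v$ when they lie in a common family $fa(c)$ with $c\in An(v)$.

For a decision $e\in An(v)$, the *downstream* $Dn_v(e)$ is the component of $v$ in $G_v-fa(e)$. Another decision $d\in An(v)$ *bears on $e$ at $v$* if $fa(d)$ meets $Dn_v(e)$. This is the s-reachability of Koller and Milch (2003), and a skeleton is soluble when the relation is acyclic.

We shall use three facts.

**(F1)** A node of $An(v)$ outside $Dn_v(e)$ is an ancestor of $e$, because a directed path from it to $v$ must meet $fa(e)$. In particular, a decision in $An(v)$ that is not an ancestor of $e$ bears on $e$ at $v$.

**(F2)** If $d$ bears on $e$ at $v$, then $fa(d)\subseteq Dn_v(e)\cup fa(e)$, because $fa(d)$ is a clique.

**(F3)** If $c\in An(v)$ and $fa(c)$ contains a node outside $Dn_v(e)\cup fa(e)$, then $c$ is a proper ancestor of $e$. Indeed $c\ne e$ and $c\notin Dn_v(e)$, so (F1) applies.

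Let $W$ be a set of chance and decision nodes. Two decisions $d,e\in An(v)$ are *$W$-linked at $v$* if a path of $G_v$, with all its nodes in $W$, joins $fa(d)$ to $fa(e)$. A single node counts as a path. For fixed $v$ this relation is transitive.

Two decisions are *$W$-tied* if, at some $v$, they are $W$-linked and each bears on the other. A set of nodes is *rooted* if every decision in it has a parent in it.

**Definition.** A *knot* is a pair $(T,W)$, where $W\subseteq L$ is rooted and $T$ is a nonempty set of decisions, such that

1. every member of $T$ has a parent in $W$;
2. $T$ is connected by $W$-ties between its members;
3. no node of $W$ is a parent of all members of $T$.

Informally, the members of $T$ depend on each other through large variables, and they have no common observation among those variables.

**Theorem 1** *Let $(K,L)$ be a marked skeleton.*

1. *If it has no knot, then $\mathrm{EVAL}(K,L,q)$ is solvable in polynomial time for every fixed $q$.*
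2. *If it has a knot, then $\mathrm{EVAL}(K,L,q)$, with menus allowed, is NP-hard for every $q\ge1000$.*
3. *Whether it has a knot can be decided in time polynomial in the size of $K$.*

Parts 1 and 3 follow from Theorem 2, and part 2 from Theorem 3. We first give three examples.

**Sensors.** A small hypothesis $\theta$ has large children $Y_1,\dots,Y_k$. The small decision $d_i$ observes $Y_i$ and any of the earlier decisions. The value depends on $\theta$ and the decisions. No two large nodes are adjacent, so there is no knot. Adding the arc $Y_1\to Y_2$, or making $\theta$ large, creates one.

**Two departments.** A company receives a large market report $X$. Department $j\in\{1,2\}$ has a large state $Y_j$ and takes a large decision $d_j$ on seeing $X,Y_j$. A large new state $Y_j'$ depends on $Y_j,d_j$. A second large decision $d_j'$ is taken on seeing $X,Y_j'$. A small outcome $z_j$ depends on $X,Y_j',d_j'$, and the value depends on $z_1,z_2$.

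This skeleton is not soluble, but it has no knot. If $X\in W$, condition 3 fails. If $X\notin W$, there are no ties: the departments are not linked, and $d_j$ does not bear on $d_j'$. Deleting the single arc $X\to d_2'$ makes $(\{d_1,d_2'\},L)$ a knot.

**A crossing.** Let $X,Y$ be large roots. The decision $d_0$ sees $X$, $d_1$ sees both, and $d_2$ sees $Y$. One value node depends on $d_0,d_1$ and another on $d_1,d_2$. The three decisions form a knot, although no two of them do.

## 4 EVALUATING KNOT-FREE INFLUENCE DIAGRAMS

### 4.1 LINKED DECISIONS THAT ARE NOT TIED

Fix $W$, and omit it from "linked" and "tied". Write $d\prec e$ if $d$ and $e$ are not tied, but are linked at some $v$ at which $d$ does not bear on $e$. Any two linked decisions are either tied or comparable under $\prec$.

**Lemma 1** *Suppose $d\prec e$.*

1. *$d$ is a proper ancestor of $e$. At every value descendant of $e$, the two are linked and $d$ does not bear on $e$.*
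2. *If $e$ is tied to $f$, then either $d\prec f$ or $d$ is tied to $f$. Moreover $\pi(d)\cap\pi(f)\subseteq\pi(e)$.*
3. *If $e$ belongs to a set $T$ connected by ties, and $d$ is tied to no member of $T$, then $d\prec f$ for all $f\in T$.*

**Proof:** (1) Let $v$ witness $d\prec e$. By (F1), $d$ is a proper ancestor of $e$. Cut a linking path from $fa(d)$ at its first node in $fa(e)$. All earlier nodes lie outside $Dn_v(e)\cup fa(e)$. By (F3), each edge of the path lies in the family of an ancestor of $e$. So the path links $d$ and $e$ at every value descendant $v'$ of $e$. By (F1), $e$ bears on $d$ at $v'$. As they are not tied, $d$ does not bear on $e$ there.

(2) Let $e$ and $f$ be tied at $v$. By part 1 and transitivity, $d$ and $f$ are linked at $v$. Suppose neither alternative holds. Then $f$ does not bear on $d$ at $v$. There is a path from $fa(f)$ to $v$ avoiding $fa(e)$, and it must therefore meet $fa(d)$. So $d$ bears on $e$ at $v$, contrary to part 1.

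A common parent of $d$ and $f$ lies in $Dn_v(e)\cup fa(e)$ by (F2). By part 1 it is neither in $Dn_v(e)$ nor equal to $e$. So it lies in $\pi(e)$.

(3) Apply part 2 repeatedly. □

### 4.2 GROUPS OF TIED DECISIONS

The recursion restricts frames, so we work with *weighted diagrams*, in which chance tables are nonnegative but need not be normalized. The decisions are divided into three classes.

- The members of $T$ are to be optimized. Their joint policy $\tau$ is represented by 0/1 tables.
- The members of $O$ are *open*. Their tables $\sigma$ are unknown, and may be any nonnegative tables.
- The remaining decisions are *settled*. Each has a known 0/1 table with at most one 1 for each parent configuration.

Writing $\varphi_c$ for the table of $c$, define

$$V(\tau,\sigma)=\sum_v\ \sum_{\text{configurations of }An(v)\setminus\{v\}} u_v\prod_{c\in An(v)\setminus\{v\}}\varphi_c. \tag{1}$$

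For an ordinary diagram and a policy, this is the expected value. A list of policies for $T$ is *sufficient* if, for every $\sigma$, it contains a maximizer of $V(\cdot,\sigma)$.

We maintain a set $W\subseteq L$ and two invariants.

**(I1)** The frames of nodes outside $W$ are bounded by a constant depending only on $K$ and $q$.

**(I2)** No member of $O$ bears on a member of $T$ at a value node where the two are $W$-linked.

Note that (I2) is preserved when $W$ or $T$ shrinks.

Let $Z=\bigcap_{d\in T}\pi(d)$. For a configuration $z$ of $Z$, let $\tau_z$ be the part of $\tau$ that applies when $Z=z$. These parts can be chosen independently. The next lemma shows that the open decisions affect all these choices through one vector of bounded dimension.

**Lemma 2** *Assume (I1) and (I2), and let $T$ be nonempty and connected by $W$-ties.*

1. *If a member of $O$ is $W$-linked to a member of $T$, then $Z$ meets $W$.*
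2. *If $Z$ meets $W$, then*
$$V(\tau,\sigma)=V_0(\sigma)+\sum_z w_z(\sigma)\,\langle a_z(\tau_z),\lambda(\sigma)\rangle. \tag{2}$$
*Here $w_z\ge0$, the vectors have bounded dimension, and $a_z(\tau_z)$ can be computed in polynomial time without knowing $\sigma$. The $z$-th term is the contribution of configurations with $Z=z$ to the value nodes that have an ancestor in $T$.*

**Proof:** Let $O_1$ consist of the members of $O$ that are linked to some member of $T$. By (I2) and Lemma 1, $g\prec e$ for all $g\in O_1$ and $e\in T$.

Fix $e\in T$ and a value descendant $v$ of $e$. Let $H$ be the union of the components of $G_v-fa(e)$ that meet the family of some member of $O_1$. It is disjoint from $Dn_v(e)$. Put

$$H^*=O_1\cup\{c\in An(v): fa(c)\cap H\neq\emptyset\}.$$

By (F3), $H^*$ consists of proper ancestors of $e$. So $H$ and $H^*$ can be computed within the moral graph of $An(e)$, and do not depend on $v$.

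They do not depend on $e$ either. Let $e$ and $f$ be tied at $v$. By (F2), $fa(e)\subseteq Dn_v(f)\cup fa(f)$, so $fa(e)$ avoids the set $H$ of $f$. That set is therefore contained in the set $H$ of $e$, and equality follows by symmetry.

For $c\in H^*$ we have $fa(c)\subseteq H\cup\pi(e)$ for every $e\in T$. Hence

$$fa(c)\subseteq H\cup Z\qquad(c\in H^*). \tag{3}$$

A linking path from the family of a member of $O_1$ starts in $H\cup Z$ and ends outside $H$. By (3) it passes through $Z$. This proves part 1.

For part 2, let $V_0$ collect the value nodes with no ancestor in $T$, and let $v$ be any other value node. Let $C_v$ be the component of $G_v[W]$ that contains the clique $Z\cap W$. Let $S_v=An(v)\setminus(W\cup H\cup\{v\})$. Fix $z$ and a compatible configuration $s$ of $S_v$. Divide the tables in the $v$-th term of (1), including $u_v$, into three groups.

- *The tables of $H^*$.* These are the only ones that involve $H$. By (3), summing their product over $H$ gives a number $w_z(\sigma)\ge0$, the same for all $v$.
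- *The other tables whose families meet $C_v$.* These include the tables of all members of $T\cap An(v)$. They include no open table, since its decision would be in $O_1$. Their variables lie in $S_v\cup C_v$. Summing their product over $C_v\setminus(H\cup Z)$ gives a computable number $a_{z,v,s}(\tau_z)$.
- *The remaining tables.* These involve only $S_v$ and nodes of $W$ outside $C_v\cup H$. Summing their product over the latter gives a number $\lambda_{v,s}(\sigma)$.

Set $a_{z,v,s}=0$ when $s$ and $z$ are incompatible. This gives (2), with coordinates indexed by the pairs $(v,s)$. Their number is bounded by (I1). □

We shall also use a standard fact about Minkowski sums (Gritzmann and Sturmfels 1993).

**Lemma 3** *Fix $m$. Given finite nonempty sets $A_z\subset\mathbb Q^m$, one can list in polynomial time selections $(a_z)_z$, with $a_z\in A_z$, such that for every $\lambda\in\mathbb R^m$ one listed selection maximizes $\langle a_z,\lambda\rangle$ for all $z$ simultaneously.*

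**Proof:** Consider the hyperplanes $\langle a-a',\lambda\rangle=0$ for distinct $a,a'$ in the same $A_z$. They have polynomially many open cells. A point in each cell can be found by inserting the hyperplanes one at a time and using linear programming. The maximizers are constant on each cell and remain maximizers on its closure. The closures cover $\mathbb R^m$. □

### 4.3 THE GENERAL CASE

**Procedure LIST$(I,T,O,W)$:**

- Input: a weighted diagram $I$ and sets satisfying (I1) and (I2).
- Output: a sufficient list for $T$, or failure.

1. If $T$ is empty, return the empty policy.
2. While $W$ contains a settled decision with no parent in $W$, cut its frame down to the values that its table can produce, keeping at least one. Remove it from $W$.
3. If some $d\in T$ has no parent in $W$, then for each decision function of $d$, settle $d$ with it and call LIST on $(T\setminus\{d\},O,W)$. Return all the resulting policies.
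4. Else, if $T$ is not connected by $W$-ties, let $T_1$ be the component whose first member comes last, and let $T_2=T\setminus T_1$. Call LIST on $(T_1,O\cup T_2,W)$. For each policy returned, settle $T_1$ with it and call LIST on $(T_2,O,W)$. Return all the resulting policies.
5. Else, if $Z=\bigcap_{d\in T}\pi(d)$ meets $W$, then for each $z$, restrict the frames of $Z$ to $z$ and call LIST on $(T,O,W\setminus Z)$. Apply Lemma 3 to the vectors $a_z(\tau_z)$ of the policies returned. Return one policy for each selection.
6. Else fail.

Rows deleted in step 2 have weight zero in (1). They are filled with arbitrary menu elements on return.

To evaluate a diagram, call LIST with all decisions in $T$, with $O=\emptyset$ and with $W=L$. Then pick the best policy in the list.

**Theorem 2** *This call fails if and only if $(K,L)$ has a knot. Otherwise, for fixed $K$ and $q$, it returns in polynomial time a list containing an optimal policy. Whether it fails can be decided in time polynomial in the size of $K$.*

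**Proof:** *Invariants.* A decision treated in step 2 has boundedly many parent configurations, so it produces boundedly many values. The nodes removed from $W$ in step 5 have one value. So (I1) is preserved.

For (I2), only the first call in step 4 needs an argument. Suppose $g\in T_2$ bears on $e\in T_1$ at a value node where they are linked. They are not tied, so $e\prec g$. By Lemma 1, $e$ is a proper ancestor of every member of the component of $g$. This contradicts the choice of $T_1$.

*Sufficiency.* Steps 2 and 3 lose nothing. In step 4, fix $\sigma$ and an optimal pair $(\tau_1,\tau_2)$. The first list contains a best response to $(\tau_2,\sigma)$, which can replace $\tau_1$. The corresponding second list then contains a replacement for $\tau_2$. In step 5, the list for $z$ contains a maximizer of the $z$-th term of (2). Since $w_z\ge0$, the selection that Lemma 3 provides for $\lambda(\sigma)$ maximizes every term.

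*Time.* Each recursive call decreases $|T|+|W|$, so the depth is bounded. In step 3, $d$ has boundedly many parent configurations, hence polynomially many decision functions. By induction on the depth, all lists and running times are polynomial.

*Failure gives a knot.* Suppose step 6 is reached. Then $|T|\ge2$, so every member of $T$ has a value descendant. By Lemma 2, no member of $O$ is linked to a member of $T$. Let $W'$ be the union, over all $v$, of the components of $G_v[W]$ that meet the family of a member of $T\cap An(v)$.

A decision in $W'$ cannot be open, so it is settled or belongs to $T$. By steps 2 and 3 it has a parent in $W$, and that parent lies in $W'$. So $W'$ is rooted. The members of $T$ keep their ties and their parents in $W$. Thus $(T,W')$ is a knot.

*A knot gives failure.* Let $(T_0,W_0)$ be a knot, and consider a call with $T_0\subseteq T$ and $W_0\subseteq W$. Step 2 removes nothing from $W_0$, since $W_0$ is rooted. Step 3 removes nothing from $T_0$. Step 4 keeps $T_0$ inside one part. In step 5, $Z$ avoids $W_0$. So the call either fails or makes another call with the same property. As the depth is bounded, some call fails.

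*Recognition.* Which step applies depends only on the graph and on $T,O,W$. Run the procedure without tables. Steps 3 and 5 then make one call, and step 4 makes two calls on disjoint sets. This takes time polynomial in the size of $K$. □

Three remarks place the procedure among earlier methods.

1. This section never uses (C). Run directly on a soluble skeleton, the procedure meets no ties and treats one decision at a time. Step 4 extends the division into tail and body of Zhang and Poole (1992), and the submodel decomposition of Lee *et al* (2021). The difference is that the part treated first may depend on the rest, provided that the dependence passes through small nodes.
2. Step 5 conditions on common information and then applies a threshold rule with parameter $\lambda$. For a single sensor it yields the likelihood-ratio tests. For a group, the alternatives being compared are entire subpolicies, themselves found recursively.
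3. Keeping sets of undominated partial policies is the idea behind the algorithm of Mauá *et al* (2012). Bounding a rank by the size of a separator appears, for learning in teams, in Altabaa and Yang (2024). Theorem 2 gives a graphical condition under which short lists can be maintained throughout.

## 5 SKELETONS WITH KNOTS

A *pair knot* is a knot with $|T|=2$.

A *crossing* consists of large chance nodes $X,Y$, decisions $d_0,\dots,d_{k+1}$ with $k\ge1$, and value nodes $v_0,\dots,v_k$, such that:

- $X$ is a parent of $d_0,\dots,d_k$ but not of $d_{k+1}$;
- $Y$ is a parent of $d_1,\dots,d_{k+1}$ but not of $d_0$;
- $d_i$ and $d_{i+1}$ bear on each other at $v_i$, and no other $d_j$ is an ancestor of $v_i$.

The pattern of overlapping, non-nested sets resembles the non-hierarchical queries of Dalvi and Suciu (2007).

**Proposition 1** *A marked skeleton with a knot has a pair knot or a crossing.*

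**Proof:** Suppose there is no pair knot. Take a knot $(T,W)$ with $W$ minimal, and enlarge $T$ to a whole component of the graph of $W$-ties. It remains a knot, because $W$ is rooted and so every tied decision has a parent in $W$. Any two tied decisions have a common parent in $W$, since otherwise they would form a pair knot.

For $Z\in W$, a *$Z$-cluster* is a component of the tie graph restricted to the members of $T$ that have $Z$ as a parent. The ties inside it are also $\{Z\}$-ties.

*Step 1: linked members of $T$ lie in a common cluster.* This is clear if they are tied. If $d\prec e$, follow a path of ties $e=f_0,f_1,\dots$ towards $d$. Let $f_j$ be its first member for which $d\prec f_j$ fails. By Lemma 1(2), $f_j$ is tied to $d$, so they have a common parent $Z\in W$. By the last assertion of Lemma 1(2), $Z$ is also a parent of $f_{j-1},\dots,f_0$ in turn.

*Step 2: $W$ contains no decision.* Otherwise let $X$ be its last decision. Then $W\setminus\{X\}$ is rooted.

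Suppose some member of $T$ has $X$ as a parent. We claim that $X\in T$. Not all members have this parent, so there are $d,e\in T$, tied at some $v$, with $X\in\pi(d)\setminus\pi(e)$. If $X\notin T$, then $X$ is tied to neither. It is linked to its child $d$, so $X\prec d$, and then $X\prec e$. But $X\in Dn_v(e)$ by (F2), contrary to Lemma 1(1). This proves the claim.

By step 1, each child of $X$ in $T$ now lies in a $Z$-cluster together with $X$. Here $Z$ is a parent of $X$, so $Z\ne X$. Thus $X$ is needed neither to connect $T$ nor to give its members parents. The same holds trivially if $X$ has no child in $T$. So $(T,W\setminus\{X\})$ is a knot, contrary to minimality.

*Step 3: two variables suffice.* Take a maximal cluster $P$, say an $X$-cluster. Since $P\ne T$, some tie leaves $P$, and its outer end does not have $X$ as a parent. This tie lies in a $Y$-cluster $Q$ for some $Y\neq X$. By maximality $P\not\subseteq Q$. So some tie within $P$ leaves $Q$, and its outer end does not have $Y$ as a parent.

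From now on let $W=\{X,Y\}$. We have found a path of ties from a decision that sees $X$ but not $Y$ to one that sees $Y$ but not $X$. Let $d_0,\dots,d_{k+1}$ be a shortest such path. Its inner members see both nodes, and $k\ge1$ because there is no pair knot. Let $d_i,d_{i+1}$ be tied at $v_i$.

*Step 4: nonconsecutive members are not linked.* They are not tied, since the path is shortest. Suppose $d_i\prec d_j$ with $j\ge i+2$. Lemma 1(2) gives $d_i\prec d_{k+1}$, and then $X\in\pi(d_i)\cap\pi(d_k)\subseteq\pi(d_{k+1})$, which is false. The case $d_j\prec d_i$ is symmetric.

Each $An(v_i)$ contains an inner member, so $X$ and $Y$ are adjacent in $G_{v_i}$. All members of the path in $An(v_i)$ are therefore linked to each other. By step 4, they are just $d_i$ and $d_{i+1}$. □

**Theorem 3** *If $(K,L)$ has a knot and $q\ge1000$, then $\mathrm{EVAL}(K,L,q)$, with menus allowed, is NP-hard. For some $\varepsilon>0$ depending on $K$, it is NP-hard to approximate the optimal value within a factor $1-\varepsilon$, even with nonnegative value tables. Under the exponential time hypothesis, it cannot be solved in time $2^{o(n)}$ times a polynomial in the input size, where $n$ is the size of the largest frame.*

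The appendix gives the proof.

For sensor networks the criterion takes a simple form.

**Corollary 1** *Suppose there is one value node $v$, all nodes are ancestors of $v$, all decisions are small, and no decision with a large parent is a proper ancestor of another such decision. Then there is no knot if and only if, for any two decisions, every path of large nodes in $G_v$ between their parent sets passes through a common parent.*

**Proof:** A crossing needs at least two value nodes, so only pair knots matter. Every subset of $L$ is rooted. By (F1), any two decisions with large parents bear on each other. They form a pair knot exactly when they are linked by the large nodes that are not common parents. □

In these networks, separating the observations by small variables and shared observations is thus necessary for tractability as well as sufficient, in the sense of Theorem 1.

## 6 MENUS AND REMOVABLE ARCS

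Menus can be replaced by costs.

**Corollary 2** *If every decision $d$ of $K$ has a value node whose parents include the family of $d$ in $K$, then Theorem 1 also holds for menu-free diagrams.*

**Proof:** Let $R$ bound the absolute total value. Let $\rho$ be the product, over the chance nodes, of the least positive table entry. Charge $(2R+1)/\rho$ for each departure from a menu. A policy that departs with positive probability then has value below $-R$. Any other policy can be brought within the menus without changing its value. □

For arbitrary menu-free diagrams the classification changes, because an observation may be useless. Following Zhang and Poole (1992), but without requiring decomposability, call an arc into a decision *removable* if deleting it never changes the optimal value of a menu-free diagram. A complete criterion for this property in insoluble skeletons is left open by Carey *et al* (2024). Any menu-free classification would have to contain one.

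**Proposition 2** *From a skeleton $K$ and an arc $a\to d$ into a decision, one can construct in polynomial time a marked skeleton with the following property. If the arc is removable, menu-free evaluation is polynomial for every $q$. If it is not, menu-free evaluation is NP-hard for some $q$.*

**Proof:** Make all nodes of $K$ small. Add large chance nodes $X\to Y$, a small decision $p$ with parent $X$, and a small decision $e$ with parent $Y$. Replace $a\to d$ by $a\to c\to d$, where $c$ is a small chance node whose other parents are $X,Y,p,e$.

Given a diagram, let $\alpha$ and $\beta$ be the optimal values of its old tables on $K$ with and without the arc. Once a policy, $X$, $Y$ and the randomness of $c$ are fixed, $c$ is a function of $a$. So the new optimal value lies between $\beta$ and $\alpha$. If the arc is removable, it equals $\beta$, which is found by trying boundedly many policies.

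Otherwise fix old tables with $\alpha>\beta$, and take a 3CNF formula. Let $X$ be a random clause and $Y$ a random variable of that clause. Let $p$ name a position in the clause, and let $e$ give a truth value. They *lose* if $Y$ is the variable in that position and the value does not satisfy the literal there. Let $c$ be blank if they lose, and a copy of $a$ otherwise.

A policy that loses with probability $\eta$ has value at most $(1-\eta)\alpha+\eta\beta$. Losing can be avoided entirely exactly when the formula is satisfiable. So the optimal value is $\alpha$ exactly in that case. □

## 7 CONCLUSIONS

For fixed skeletons with small nodes, large nodes and menus, knots separate polynomial-time evaluation from NP-hardness. Dependence between decisions is harmless if it runs in one direction, passes through small variables, or disappears after conditioning on what the decisions all observe. These three cases may be nested in any way. When they do not suffice, the skeleton can encode satisfiability.

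The degree of our polynomial grows quickly with $K$ and $q$, and we have not tried to minimize it. The constant 1000 is likewise not optimized, and the theorem does not classify knotted skeletons for smaller $q$. Menu-free skeletons outside Corollary 2 are covered only by the positive half of the theorem.

## Appendix: Proof of Theorem 3

Knots are defined in $K^+$, but the hard diagrams must be built on $K$. We use the terms *$K$-parent* and *$K$-family* for the original graph. A set is *$K$-connected at $v$* if it is connected in the moral graph of $An(v)$ formed in $K$.

**Lemma 4** *Let $A$ be rooted. A decision with a parent in $A$ has a $K$-parent in $A$. If $A\subseteq An(v)$ is connected in $G_v$, then it is $K$-connected at $v$.*

**Proof:** We show, by induction on the decision $e$, that each parent $a\in A$ of $e$ is reached from a $K$-parent of $e$ by a directed path of $K$ inside $A$. If $a$ is an added parent, it is an earlier decision. It has a parent in $A$, and so by induction a $K$-parent $a'\in A$. By the definition of the completion, $a'$ is also a parent of $e$. Repeat with $a'$.

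The first assertion follows. So does the second: any two members of $A$ in a family are joined inside $A$ to members of the corresponding $K$-family. □

The next lemma lets a chance node pass a message to $v$ that $e$ cannot see.

**Lemma 5** *If $X\in Dn_v(e)$ is a chance node, there is a rooted set $S\subseteq An(v)\setminus fa(e)$ that is connected in $G_v$ and contains both $X$ and a parent of $v$.*

**Proof:** Let $F$ be the smallest set that contains $fa(e)$ and every decision all of whose parents it contains. A node of $F$ with a parent outside $F$ belongs to $\pi(e)$. By (C) and induction, so does every proper ancestor of $e$ in $F$.

Let $S_0$ be the component of $X$ in $G_v-F$. Every decision in $S_0$ has a parent outside $F$, hence in $S_0$.

Suppose $v\notin S_0$. A directed path from a node of $S_0$ to $v$ must enter $F$, and it enters at a parent of $e$. So $S_0$ consists of proper ancestors of $e$. If $c\in An(v)$ and $fa(c)$ meets $S_0$, then $c\in S_0$ or $c\in\pi(e)$. Hence all neighbors of $S_0$ are proper ancestors of $e$. Since they lie in $F$, they lie in $\pi(e)$. So $S_0$ is a component of $G_v-fa(e)$, contradicting $X\in Dn_v(e)$.

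Thus $v\in S_0$. Take $S=S_0\setminus\{v\}$, which is connected because the neighbors of $v$ form a clique. □

**The formulas.** Start from a 3CNF formula. Make three copies $y^1,y^2,y^3$ of each variable, and let the $i$-th literal of each clause use the $i$-th copy. Add the clauses $y^1\Rightarrow y^2$, $y^2\Rightarrow y^3$ and $y^3\Rightarrow y^1$. The resulting formula $\Phi$ has linear size, and is satisfiable exactly when the original is.

Each variable $y$ of $\Phi$ has a *type* $t(y)\in\{1,2,3\}$, and the variables in a clause have distinct types. The *pattern* $s(x)\in\{0,1,*\}^3$ of a clause $x$ gives, for each type, the truth value that satisfies $x$, with $*$ for an absent type. Let $m$ be the number of clauses, and let $\mathrm{opt}$ be the largest number that can be satisfied together. Both constructions below implement the familiar clause-versus-variable game.

**Registers.** We describe weighted diagrams on $K$ by *registers*. A register has a range and a set of nodes that *carry* it. The frame of a node is the product of the ranges of its registers, and is a single point if it carries none.

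Each $K$-family has *conditions*. Its members must agree on every register that several of them carry, and further conditions are stated below. The tables are defined as follows.

- A chance table is the indicator of the conditions of its family.
- A menu is the set of values that satisfy the conditions. It may be empty, which gives a zero row in (1).
- A value table is a payoff times the indicator of the conditions. Payoffs not mentioned are zero.

A configuration of $An(v)\setminus\{v\}$ is *consistent* if it satisfies the conditions of all nodes of $An(v)$. A decision has a choice only in registers that none of its $K$-parents carries. By Lemma 4, a register carried by a rooted set gives no decision a choice.

Such a weighted diagram converts to an ordinary one. Divide each chance table by the size of its frame, and give the remaining probability to a new value $\bot$. A chance or decision node with a parent equal to $\bot$ must take the value $\bot$, as must a decision whose menu is empty. Let $u_v$ be zero if a parent is $\bot$. Otherwise multiply it by the product of the divisors used in $An(v)$. Any $\bot$ in $An(v)$ reaches $v$, so the expected value equals (1).

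By Proposition 1 there are two cases.

**Case 1: a pair knot.** Among all pair knots $(\{d,e\},W)$ with $d$ before $e$, choose one in which $e$ is earliest. Let $d,e$ be tied at $v$.

Let $N$ be the smallest set that contains $\pi(e)\cap W$ and every decision in $W$ all of whose parents in $W$ it contains. Then $fa(e)\cap W\subseteq N$.

We claim that $\pi(d)\cap N=\emptyset$. Otherwise take a node of this intersection. It is not a parent of $e$, by the definition of a knot. Let $g$ be its first ancestor in $N\setminus\pi(e)$. Then $g$ is a decision and a proper ancestor of $d$. It has parents in $W$, and all of them are parents of $e$, so none is in $fa(d)$. By (F2) they lie in $Dn_v(d)$, so $g$ bears on $d$ at $v$. By (F1), $d$ bears on $g$. Finally, $g$ is linked to $e$ at $v$, and hence to $d$. So $(\{g,d\},W)$ is a pair knot whose later member precedes $e$, a contradiction.

Let $A$ be the component of $G_v[W\setminus N]$ that contains $\pi(d)\cap W$. It is rooted, by the definition of $N$. It avoids $fa(e)$, so it lies in $Dn_v(e)$ by (F2). Its first node $X$ is a chance node. Take $S$ from Lemma 5 for $X$, $e$ and $v$.

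Since $d$ and $e$ are linked at $v$, some node of $N$ is adjacent to $A$ in $G_v$. Walk backwards from that node: while the current node is a decision with no parent in $A$, move to one of its parents in $W$. Let $B$ be the set of nodes visited, and let $h$ be the node where the walk stops. Then $B\subseteq W\setminus A$. The walk visits a parent of $e$, because from a node of $N\setminus\pi(e)$ it always continues within $N$.

Put $p=h$ if $h$ is a decision, and $p=d$ otherwise. In both cases $p$ comes before $e$, has a parent in $A$, and has no parent in $B$.

The set $A\cup B$ is rooted and connected in $G_v$. Lemma 4 gives the following.

- The sets $A$, $S$ and $A\cup B$ are $K$-connected at $v$. In particular, the $K$-family of some node of $An(v)$ meets both $A$ and $B$.
- The decision $p$ has a $K$-parent in $A$.
- The decision $e$ and the nodes of $B\setminus\{h\}$ have $K$-parents in $A\cup B$. They have no parents in $A$, so these $K$-parents lie in $B$. In particular, $B$ is $K$-connected at $v$.

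Use five registers.

| Register | Range | Carriers |
|---|---|---|
| $x$ | clauses | $A$ |
| $y$ | variables | $B$ |
| $s$ | $\{0,1,*\}^3$ | $S$ |
| $o$ | types | a directed path of $K$ from $p$ to a parent of $v$ |
| $o'$ | pairs (type, truth value) | a directed path of $K$ from $e$ to a parent of $v$ |

There are three further conditions. At $X$, require $s=s(x)$. In every $K$-family that meets both $A$ and $B$, require that $y$ occurs in $x$. At $e$, require that the type in $o'$ is $t(y)$.

The payoff at $v$ is 1 if $o$ equals the type in $o'$ and the truth value in $o'$ equals $s_o$. Otherwise it is 0.

In a consistent configuration each register has a single value. Only $p$ and $e$ have choices. The parents of $p$ carry only $x$ and possibly $s=s(x)$. So $p$ chooses a type $o$ as a function of $x$, and also chooses the variable $y$ if $p=h$. Each clause therefore has at most one configuration that agrees with the policy and has payoff 1, namely the one in which $y$ is its variable of the chosen type.

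The parents of $e$ carry only $y$ and possibly $o$. When the payoff is 1, we have $o=t(y)$. So the truth values chosen by $e$ in these configurations form one assignment to the variables. A clause contributes only if this assignment satisfies it, and so $V\le\mathrm{opt}$.

Conversely, let $e$ follow a best assignment, and let $p$ point to a satisfying variable in each satisfied clause. This attains the bound, so

$$\max V=\mathrm{opt}. \tag{4}$$

Only large nodes carry $x$ or $y$. A small node has at most $27\cdot3\cdot6+1=487$ values, including $\bot$.

**Case 2: a crossing.** By (F2), $X\in Dn_{v_k}(d_{k+1})$ and $Y\in Dn_{v_0}(d_0)$. Let $S$ and $S'$ be the respective sets given by Lemma 5. Since $X$ and $Y$ are chance nodes, the arcs leaving them are arcs of $K$.

Use the following registers.

- $X$ carries a clause $x$, and $Y$ carries a variable $y$.
- $S$ carries a pattern $s\in\{0,1,*\}^3$, and $S'$ carries a type $t$.
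- Each $d_i$ has an output $o_i$. It is carried along directed paths of $K$ from $d_i$ to parents of $v_{i-1}$ and $v_i$, where these exist.

The output $o_0$ is a type, $o_1,\dots,o_k$ are bits, and $o_{k+1}$ is a pair (type, truth value).

Require $s=s(x)$ at $X$ and $t=t(y)$ at $Y$. Require that $y$ occurs in $x$ in every $K$-family containing both $X$ and $Y$. At $d_{k+1}$, require that the type in $o_{k+1}$ is $t(y)$. The payoffs are:

- at $v_0$: 1 if $o_1=1$ and $o_0=t$, and 0 otherwise;
- at $v_i$ for $1\le i<k$: 0 if $o_i=1$ and $o_{i+1}=0$, and 1 otherwise;
- at $v_k$: 0 if $o_k=1$ and the truth value in $o_{k+1}$ differs from the entry of $s$ for its type, and 1 otherwise.

Only the $d_i$ have choices. Because $An(v_i)$ contains no members of the crossing other than $d_i$ and $d_{i+1}$, no member is a proper ancestor of an inner one. For the same reason, only $d_1$ can be a proper ancestor of $d_0$, and only $d_k$ of $d_{k+1}$.

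Moreover, $S$ avoids $fa(d_{k+1})$. Any other member with a $K$-parent in $S$ also has $X$ in its $K$-family, so that parent carries $s(x)$. The corresponding statements hold for $S'$, $d_0$ and $Y$. Thus, in consistent configurations:

- each inner output is a function of $(x,y)$;
- $o_0$ is a function of $(x,o_1)$;
- $o_{k+1}$ is a function of $(y,o_k)$.

Fix a policy and a pair $(x,y)$ with $y$ occurring in $x$. Consider the consistent configurations of $An(v_i)\setminus\{v_i\}$ that agree with both. They differ only on the $K$-connected components of $S\cap An(v_i)$ not containing $X$, and those of $S'\cap An(v_i)$ not containing $Y$. Each such component takes an arbitrary common value.

These components affect no output. They affect no payoff either, since $S$ is $K$-connected at $v_k$ and $S'$ is $K$-connected at $v_0$. So the number of these configurations is a positive constant $\kappa_i$, and all have the same payoff. Divide the table of $v_i$ by $\kappa_i$. Then $V$ is the sum of the $k+1$ payoffs over the $M\le3m$ pairs $(x,y)$ with $y$ occurring in $x$.

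A pair contributes $k$ if all inner outputs are 0. It contributes more than $k$, namely $k+1$, exactly when all inner outputs are 1, $o_0=t(y)$, and the truth value in $o_{k+1}$ satisfies $x$.

With $o_1=1$, the output $o_0$ depends only on $x$. So each clause has at most one pair that contributes $k+1$. With $o_k=1$, the outputs of $d_{k+1}$ form one assignment, and it must satisfy that clause. Hence $V\le kM+\mathrm{opt}$.

Conversely, take a best assignment and designate a satisfying variable in each satisfied clause. Let $d_0$ name its type and let $d_{k+1}$ follow the assignment. Let the inner decisions output 1 exactly on the designated pairs. This gives

$$\max V=kM+\mathrm{opt}. \tag{5}$$

A node that carries an output is an ancestor of some $v_i$, so it can carry only $o_i$ and $o_{i+1}$. A small node therefore has at most $27\cdot3\cdot12+1=973$ values.

**Conclusion.** Equations (4) and (5) prove NP-hardness. All value tables are nonnegative, and all frames have size $O(m)$.

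Under the exponential time hypothesis, 3SAT cannot be solved in time $2^{o(m)}$, where $m$ counts clauses (Impagliazzo *et al* 2001). This gives the time bound.

For approximation we use the following result (Feige 1998). For some $\delta>0$, it is NP-hard to distinguish satisfiable 3CNF formulas in which every variable occurs five times from those in which every assignment violates at least a fraction $\delta$ of the clauses.

For such a formula, $\Phi$ has at most three times as many clauses as the original. If an assignment violates $j$ clauses of $\Phi$, then at most $j$ variables have unequal copies. The first copies therefore violate at most $6j$ original clauses. So it is NP-hard to distinguish $\mathrm{opt}=m$ from $\mathrm{opt}\le(1-\delta/18)m$. Since $M\le3m$, both (4) and (5) preserve a constant relative gap. □

## References

A. Altabaa and Z. Yang (2024), On the role of information structure in reinforcement learning for partially-observable sequential teams and games, arXiv:2403.00993.

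R. Carey, S. Lee and R. J. Evans (2024), Toward a complete criterion for value of information in insoluble decision problems, arXiv:2407.09883.

H. Chen, B. Chen and P. K. Varshney (2012), A new framework for distributed detection with conditionally dependent observations, *IEEE Transactions on Signal Processing*, 60.

N. Dalvi and D. Suciu (2007), Efficient query evaluation on probabilistic databases, *The VLDB Journal*, 16.

U. Feige (1998), A threshold of ln n for approximating set cover, *Journal of the ACM*, 45.

P. Gritzmann and B. Sturmfels (1993), Minkowski addition of polytopes: computational complexity and applications to Gröbner bases, *SIAM Journal on Discrete Mathematics*, 6.

Y.-C. Ho and K.-C. Chu (1972), Team decision theory and information structures in optimal control problems, Part I, *IEEE Transactions on Automatic Control*, 17.

R. Impagliazzo, R. Paturi and F. Zane (2001), Which problems have strongly exponential complexity?, *Journal of Computer and System Sciences*, 63.

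D. Koller and B. Milch (2003), Multi-agent influence diagrams for representing and solving games, *Games and Economic Behavior*, 45.

S. L. Lauritzen and D. Nilsson (2001), Representing and solving decision problems with limited information, *Management Science*, 47.

J. Lee, R. Marinescu and R. Dechter (2021), Submodel decomposition bounds for influence diagrams, in *Proceedings of AAAI*.

S. Lee and E. Bareinboim (2020), Characterizing optimal mixed policies: where to intervene and what to observe, in *Advances in Neural Information Processing Systems*, 33.

D. D. Mauá, C. P. de Campos and M. Zaffalon (2012), Solving limited memory influence diagrams, *Journal of Artificial Intelligence Research*, 44.

A. Nayyar, A. Mahajan and D. Teneketzis (2013), Decentralized stochastic control with partial history sharing: a common information approach, *IEEE Transactions on Automatic Control*, 58.

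A. Parmentier, V. Cohen, V. Leclère, G. Obozinski and J. Salmon (2019), Integer programming on the junction tree polytope for influence diagrams, arXiv:1902.07039.

R. Qi, N. L. Zhang and D. Poole (1994), Solving asymmetric decision problems with influence diagrams, in *Proceedings of the Tenth Conference on Uncertainty in Artificial Intelligence*.

R. R. Tenney and N. R. Sandell (1981), Detection with distributed sensors, *IEEE Transactions on Aerospace and Electronic Systems*, 17.

J. N. Tsitsiklis (1993), Decentralized detection, in *Advances in Statistical Signal Processing*, Vol. 2, JAI Press.

J. N. Tsitsiklis and M. Athans (1985), On the complexity of decentralized decision making and detection problems, *IEEE Transactions on Automatic Control*, 30.

N. L. Zhang and D. Poole (1992), Stepwise-decomposable influence diagrams, in *Proceedings of KR'92*.
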